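\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MS}{\mathit{MS}_w}
\newcommand{\LS}{\mathit{LS}_w}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Approximating minimal surfaces in weighted cubical and polyhedral meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a mesh of weighted convex cells in $\R^d$, we look for a hypersurface of least weighted area that separates two sets of cells (minimum cut) or spans a given boundary (the oriented Plateau problem, with unrestricted topology). In the plane these are weighted shortest path problems. We prove that, for every fixed $d\geq 2$, the mesh can be refined without knowing the weights so that a convex program on the refinement is within a factor $1+\eps$ of the optimum, for all weights in $[0,\infty]$. In a cubical mesh, $O(\eps^{-2d})$ simplices per cube suffice. In an arbitrary rational mesh, the number of simplices is polynomial in $1/\eps$ and in the bit size of the mesh and of the boundary data, however thin the cells are. It follows that both problems have a fully polynomial-time approximation scheme in every fixed dimension. Cuts are output explicitly, and spanning surfaces in a compressed form.
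\end{abstract}

\section{Introduction}\label{sec:intro}

Surfaces of least weighted area are used to segment volume images~\cite{BK}, to model soap films~\cite{PP,Sullivan}, and to locate the bottleneck of a flow through a continuous medium~\cite{Strang}. The medium is often given as a mesh in which each cell has its own cost per unit area. In the plane such a surface is a path, and finding it is the \emph{weighted region problem} (WRP)~\cite{MP}.

Bose, Esteban, Orden and Silveira~\cite{BEOS} showed that the graph joining the corners of each cell approximates the WRP within about $1.08$ in a square mesh, and $1.04$ in a hexagonal mesh. Their discretization is fixed before the weights are known, and its ratio does not depend on them. They also proposed to study three-dimensional environments. There a planar path has two counterparts, a path and a surface, and this paper is about the second. We ask whether every mesh has a small discretization whose ratio for surfaces is close to $1$ for all weights.

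There are two obstacles. First, a surface made of facets of a grid does not improve when the grid is refined, since a fine staircase has the same area as a coarse one. Second, cells can be exponentially thin in the size of the input. A thin heavy cell may account for most of the cost, so it cannot be ignored, and it cannot be filled with polynomially many well-shaped elements.

We now fix the model. A \emph{mesh} is a subdivision of a convex polytope $D\subset\R^d$ into finitely many full-dimensional convex polytopes, its \emph{cells}. Each cell has a weight in $[0,\infty]$. The weight $w(p)$ of a point is the least weight of a cell containing it, and $0\cdot\infty=0$. A \emph{surface} $\Sigma$ is a polyhedral $(d-1)$-chain in $D$, that is, a finite sum of oriented $(d-1)$-dimensional polytopes with integer multiplicities. Its cost $\lVert\Sigma\rVert$ is the integral of $w$ times the absolute multiplicity. A \emph{step function} $u$ is an integer combination of indicator functions of $d$-dimensional polytopes in $D$. Viewed as a $d$-chain it has a boundary $\partial u$, the surface along which it jumps.

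An instance consists of a weighted mesh, a surface $\Sigma_0$ made of facets of cells, and a set of \emph{frozen} cells. A function is \emph{admissible} if it vanishes on the frozen cells and outside $D$. The \emph{minimal surface cost} is
\[
\MS=\inf\{\lVert\Sigma_0+\partial u\rVert : u \text{ is an admissible step function}\}.
\]
This covers both of our problems.
\begin{itemize}
\item \emph{Plateau problem.} If no cell is frozen, the competitors are all the surfaces with the same boundary as $\Sigma_0$. When $d=2$ and this boundary is a pair of points, this is the WRP.
\item \emph{Minimum cut.} Let $S$ and $T$ be the unions of two disjoint sets of cells. Freeze these cells and let $\Sigma_0=\partial S$. For $v=1_S+u$, the boundary of $\{v\geq1\}$ costs at most $\lVert\partial v\rVert$. So $\MS$ is the infimum of $\lVert\partial A\rVert$ over polyhedral sets $A\subseteq D$ that contain $S$ and avoid the interior of $T$. Holes and free boundaries are modeled by cells of weight $0$.
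\end{itemize}

Our discretization uses level sets instead of facets. Call a real function $u$ \emph{piecewise smooth} if the cells can be split into finitely many polytopes on each of which $u$ is smooth up to the boundary. For such an admissible function let
\[
E_w(u)=\int w\,|\nabla u|+\int_{\text{facets of the pieces}}w\,|u^+-u^--g| .
\]
Here $u^\pm$ are the values on the two sides of a facet, and $g$ is the multiplicity of $\Sigma_0$ for the normal pointing from the minus side to the plus side. The functional $E_w$ is convex, and $E_w(u)=\lVert\Sigma_0+\partial u\rVert$ for step functions.

A \emph{refinement} $\T$ is a subdivision of the cells into simplices, not necessarily face to face. The \emph{level surface cost} $\LS(\T)$ is the infimum of $E_w$ over the admissible functions that are affine on each simplex of $\T$. It is the value of a finite convex program, and it is never below $\MS$ (Lemma~\ref{lem:round}). Our goal is to bound the ratio $\LS(\T)/\MS$.

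Throughout, $d\geq2$ is fixed and $0<\eps\leq1$. Hidden constants and degrees of polynomials depend only on $d$.

\subsection{Previous results}

For paths in regular planar meshes, the worst-case ratios were obtained by Bailey et al.~\cite{Bailey} for weights in $\{1,\infty\}$, and by Bose et al.~\cite{BEOStri,BEOS} for general weights. Mitchell and Papadimitriou~\cite{MP} approximate the planar WRP in polynomial time, and Mitchell~\cite{Mitchell} solves maximum flow problems in planar domains by shortest path methods. For weighted paths in three dimensions, see Aleksandrov et al.~\cite{ADMS}, and Cheng et al.~\cite{CCJV}, who address the difficulty caused by skinny tetrahedra.

The closest work on surfaces is that of Sullivan~\cite{Sullivan} and of Kirsanov and Gortler~\cite{KG}. They approximate a minimal hypersurface by a network flow computation in a fine complex with many facet directions. Boykov and Kolmogorov~\cite{BK} use graph cuts with large neighborhoods. Parks and Pitts~\cite{PP} compute least area hypersurfaces as level sets of functions of least gradient, which is the relaxation used here. These methods converge as the resolution increases, but a relative error bound requires a resolution that depends on the small features of the input. For the discrete problem, in which the surface must use the facets of a given complex, see Dunfield and Hirani~\cite{DH}.

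We are not aware of an earlier approximation scheme for either continuous problem, in any dimension $d\geq3$, that is polynomial in the bit size of the input. This includes the unweighted Plateau problem for a polygon in $\R^3$.

\subsection{Our results}

Table~\ref{tab:results} lists our two bounds. The main result is Theorem~\ref{thm:main}, which makes no assumption on angles, aspect ratios or the range of the weights. It gives a fully polynomial-time approximation scheme for the minimum cut and Plateau problems on rational inputs in fixed dimension (Corollaries~\ref{cor:fptas} and~\ref{cor:polygon}). The degrees of our polynomials grow exponentially with $d$, and we have not optimized them.

\begin{table}[htb]
\centering
\begin{tabular}{||p{6cm}|l|l||}
\hline
Mesh & Number of simplices & Result\\ \hline
Cubical & $O(\eps^{-2d})$ per cube & Thm.~\ref{thm:cube}\\ \hline
Facets on $n$ hyperplanes; $L$-bit coefficients and multiplicities & $(nL/\eps)^{O(1)}$ in total & Thm.~\ref{thm:main}\\ \hline
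\end{tabular}
\caption{Size of one refinement $\T$ with $\LS(\T)\leq(1+\eps)\MS$ for all weights.}
\label{tab:results}
\end{table}

\subsection{Comparison with the planar case}

The analysis in~\cite{BEOS} follows a shortest path from cell to cell. A surface does not visit its cells in any order. We therefore average it over small perturbations that respect the cells, and then interpolate. The cost is compared cell by cell, which makes the ratio independent of the weights.

To treat a general mesh, we split it into warped cubes whose coordinate directions are skewed by only a polynomial factor. In logistic coordinates on these cubes, a small translation is almost an isometry, even when the cube is very thin. Averaging over translations thus costs almost nothing, and the skew is absorbed by a polynomially fine interpolation.

Several ingredients are classical. Smoothing followed by interpolation is the usual way to analyze discretizations of total variation~\cite{Bartels,WL}. The cylindrical decomposition of an arrangement is due to Dobkin and Lipton~\cite{DL}. Projecting in directions for which all graphs are Lipschitz is a technique from Lipschitz triangulation~\cite{Valette}. Geometric grading toward faces is standard for finite elements~\cite{GB}.

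\section{Cubical meshes}\label{sec:cube}

In this section we bound the ratio when $D$ is a box divided into a grid of congruent cubes. The lemmas are stated in the generality needed in Section~\ref{sec:poly}.

\subsection{Surfaces and level sets}

We first check that level sets turn a function back into a surface at no loss.

\begin{lemma}\label{lem:round}
Let $u$ be admissible and affine on each simplex of a refinement $\T$. Then $\lfloor u+\theta\rfloor$ is an admissible step function for $0<\theta<1$, and
\[
\int_0^1E_w(\lfloor u+\theta\rfloor)\,d\theta=E_w(u).
\]
In particular, $\MS\leq\LS(\T)$.
\end{lemma}

\begin{proof}
Inside a simplex, $\lfloor u+\theta\rfloor$ has unit jumps on the slices $u=j-\theta$, $j\in\Z$. By the coarea formula, the mean of their total area is $\int|\nabla u|$. On facets, use $\int_0^1|\lfloor a+\theta\rfloor-\lfloor b+\theta\rfloor-g|\,d\theta=|a-b-g|$, which holds for every integer $g$.
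\end{proof}

We will work with tilings by convex polytopes that refine the cells and meet facet to facet, with $\Sigma_0$ having a constant multiplicity $g_F$ on each facet $F$. We extend such a tiling around $D$ by frozen polytopes of infinite weight. Let $\var_Q(u)$ be the total variation of $u$ in the interior of the polytope $Q$, jumps included. For a facet $F$ between $Q^-$ and $Q^+$, let $\var_F(u)=\int_F|u^+-u^--g_F|$. Then
\begin{equation}\label{eq:split}
E_w(u)=\sum_Qw_Q\var_Q(u)+\sum_Fw_F\var_F(u),\qquad w_F=\min\{w_{Q^-},w_{Q^+}\}.
\end{equation}

\begin{observation}\label{obs:smooth}
Let $u$ be an admissible step function of finite cost, and let $\tau>0$. There is a function $\tilde u$, smooth on each closed polytope $Q$ and equal to $u$ on each $Q$ where $u$ is constant, with $\sup|\tilde u|\leq\sup|u|$ and $E_w(\tilde u)\leq E_w(u)+\tau$.
\end{observation}

\begin{proof}
On each $Q$, mollify $u$ at radius $\delta^2$ and compose with the homothety of ratio $1-\delta$ about an interior point of $Q$. For small $\delta$ only values inside $Q$ are used, and $\var_Q$ grows by a factor of at most $(1-\delta)^{1-d}$. As $\delta\to0$, the boundary values converge boundedly and almost everywhere to those of $u$. Terms of infinite weight in~\eqref{eq:split} involve only polytopes on which $u$ is constant, so they do not change.
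\end{proof}

\subsection{Bounding the ratio in one cell}

Fix a small $\eta>0$, let $h=\eta^2$, and let $Y\geq1$ be a multiple of $h$. Put $G=[-Y,Y]^d$ and $G^+=[-Y-\eta,Y+\eta]^d$. The \emph{nodes} are the points of $h\Z^d\cap G$. We split each lattice cube into its $d!$ \emph{Kuhn simplices}, the convex hulls of the monotone edge paths from its lowest to its highest corner.

Let $\kappa_1$, $\kappa'$ and $\kappa$ be the uniform probability densities on $[-\eta,\eta]$, $[-\eta,\eta]^{d-1}$ and $[-\eta,\eta]^d$. Define $\gamma=1_{[-Y,Y]}*\kappa_1$, $\omega=1_{(Y,\infty)}*\kappa_1$, and
\[
\chi_0(y)=\prod_l\gamma(y_l),\qquad \chi_i^\pm(y)=\omega(\pm y_i)\prod_{l\neq i}\gamma(y_l).
\]
Since $\gamma(t)+\omega(t)+\omega(-t)=1$, we have
\begin{equation}\label{eq:unity}
\chi_0+\sum_i(\chi_i^++\chi_i^-)\leq1 .
\end{equation}
These functions will divide the cost inside a cell between its interior and its facets.

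\begin{definition}\label{def:chart}
A smooth embedding $\Psi\colon\R^d\to\R^d$ is a \emph{$K$-regular chart} if
\[
D\Psi(y)=N(y)^{-\top}\diag(r_1(y),\dots,r_d(y)),
\]
where $r_k>0$, $|\det N|=1$, $\lVert N\rVert,\lVert N^{-1}\rVert\leq K$, and the functions $N,\ln r_1,\dots,\ln r_d$ are $K$-Lipschitz.
\end{definition}

The ratios between the $r_k$ are unrestricted, which is what will allow thin cells. We write $P$ for a positive quantity bounded by a polynomial in $K$, not necessarily the same at each occurrence. We assume that $\eta$ is smaller than a suitable $1/P$.

Let $\nu_i$ be the $i$-th column of $N$, and let $b_i=\nu_i\prod_{k\neq i}r_k$. If $V=u\circ\Psi$, the change of variables formula turns $|\nabla u|\,dp$ into $\mu\,dy$, where
\[
\mu=\Bigl|\sum_i\partial_iV\,b_i\Bigr| .
\]
The bounds on $N$ and $N^{-1}$ give $\sum_i|c_i||b_i|\leq P\,|\sum_ic_ib_i|$ for all $c\in\R^d$. If $\lVert y-z\rVert_\infty\leq2\eta$, the Lipschitz bounds give $|b_i(z)-b_i(y)|\leq P\eta|b_i(y)|$. Hence, for such $y$ and $z$,
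\begin{equation}\label{eq:freeze}
\Bigl|\sum_i\partial_iV(y)\,b_i(z)\Bigr|\leq(1+P\eta)\mu(y),\qquad \sum_i|\partial_iV(y)|\,|b_i(z)|\leq P\mu(y).
\end{equation}

\begin{lemma}\label{lem:cell}
Let $\Psi$ be a $K$-regular chart, let $V$ be smooth on $G^+$, and let $\bar V=V*\kappa$. For a Kuhn simplex $\sigma$ of $G$, let $\hat\sigma$ be the simplex spanned by the images of its vertices. Let $f_\sigma$ be the affine function with $f_\sigma(\Psi(z))=\bar V(z)$ at each vertex $z$ of $\sigma$. Then
\[
\sum_\sigma\int_{\hat\sigma}|\nabla f_\sigma|\leq\int_{G^+}(\chi_0+P\eta)\,\mu .
\]
\end{lemma}

\begin{proof}
Let $\sigma$ belong to the lattice cube $C$ with lowest corner $z$. Its monotone path has one edge $\ell_i$ in each direction $i$. Let $\Delta_i$ be the increment of $\bar V$ along $\ell_i$. Integrating $D\Psi$ along these edges shows that the corresponding edges of $\hat\sigma$ are the columns of $hN^{-\top}(I+H)\diag(r)$, where $N$ and $r$ are taken at $z$ and $\lVert H\rVert\leq Ph$. Thus $\hat\sigma$ is nondegenerate, its volume is at most $(1+Ph)h^d\prod_kr_k/d!$, and
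\[
\nabla f_\sigma=h^{-1}N(I+H)^{-\top}\diag(r)^{-1}\Delta .
\]
As $N$ has condition number at most $K^2$, we obtain
\begin{equation}\label{eq:simplex}
d!\int_{\hat\sigma}|\nabla f_\sigma|\leq(1+Ph)\Bigl|\sum_ih^{d-1}\Delta_i\,b_i(z)\Bigr| .
\end{equation}

Let $\psi_i(y)$ and $\psi_C(y)$ be $h^d$ times the mean of $\kappa(y-\cdot)$ over $\ell_i$ and over $C$, respectively. Then $h^{d-1}\Delta_i=\int\psi_i\,\partial_iV$ and $\sum_C\psi_C=\chi_0$. Let $S_C$ be the set of points $y$ such that $C$ meets the boundary of $y+[-\eta,\eta]^d$. If $y\notin S_C$, then $\kappa(y-\cdot)$ is constant on $C$. Therefore $|\psi_i-\psi_C|\leq(h/2\eta)^d\,1_{S_C}$. All these functions vanish unless $y\in G^+$ and $\lVert y-z\rVert_\infty\leq2\eta$. By~\eqref{eq:freeze}, the right side of~\eqref{eq:simplex} is at most
\[
(1+P\eta)\int\psi_C\,\mu+P\,(h/2\eta)^d\int_{S_C}\mu .
\]
This also bounds the total contribution of the $d!$ simplices of $C$. Each point lies in $O((\eta/h)^{d-1})$ of the sets $S_C$. Summing over $C$ and using $h/\eta=\eta$ proves the lemma.
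\end{proof}

\subsection{The ratio $\LS/\MS$ in a cubical mesh}

It remains to control the jumps. Consider a facet $F$ between $Q^-$ and $Q^+$. Suppose that their charts reach $F$ at the upper and the lower end of the $i$-th coordinate, respectively, and that they parametrize $F$ in the same way by the other coordinates. Write $y=(t,y')$ with $t=y_i$. Let $V^\pm$ be the function $u$ in the two charts, and let $J(y')$ be the value of $u^+-u^--g_F$ on $F$. For $z'\in h\Z^{d-1}\cap[-Y,Y]^{d-1}$ put
\[
j(z')=\bar V^+(-Y,z')-\bar V^-(Y,z')-g_F .
\]
The fundamental theorem of calculus in $t$ gives
\begin{equation}\label{eq:jump}
j(z')=\int\kappa'(y'-z')\Bigl[J(y')+\int\omega(t)\,\partial_iV^-\,dt+\int\omega(-t)\,\partial_iV^+\,dt\Bigr]dy',
\end{equation}
where $t$ ranges over the respective polytope. Moreover, an interval of length $\ell$ contains at most $\ell/h+1$ multiples of $h$, so
\begin{equation}\label{eq:sum}
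h^{d-1}\sum_{z'}\kappa'(y'-z')\leq\prod_{l\neq i}\bigl(\gamma(y_l)+\eta/2\bigr)\leq\prod_{l\neq i}\gamma(y_l)+O(\eta).
\end{equation}

\begin{theorem}\label{thm:cube}
Let $m$ be even and larger than a constant depending on $d$. Let $\T_m$ be obtained from a cubical mesh by cutting each cell into $m^d$ equal cubes, and these into Kuhn simplices. For all weights, all $\Sigma_0$ and all sets of frozen cells,
\[
\MS\leq\LS(\T_m)\leq\bigl(1+O(m^{-1/2})\bigr)\MS .
\]
\end{theorem}

\begin{proof}
Take $Y=1$ and $h=2/m$, and scale the mesh so that each cell is a translate of $G^+$. The charts are translations, so $P=O(1)$. By Observation~\ref{obs:smooth}, it suffices to approximate an admissible $u$ that is smooth on each cell. On each cell, let $u_h$ be the piecewise affine function of Lemma~\ref{lem:cell}, dilated from $G$ to $G^+$. It is admissible and continuous inside each cell, and
\begin{equation}\label{eq:Q}
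\var_Q(u_h)\leq\int(\chi_0+P\eta)\,\mu_Q ,
\end{equation}
where $\mu_Q$ is the density $\mu$ of $Q$.

On a facet $F$, the function $u_h^+-u_h^--g_F$ interpolates the values $j(z')$. Each nodal hat function has integral at most $((1+\eta)h)^{d-1}$, so $\var_F(u_h)\leq(1+P\eta)h^{d-1}\sum_{z'}|j(z')|$. Here $|\partial_iV^\pm|\leq\mu_{Q^\pm}$. Thus~\eqref{eq:jump} and~\eqref{eq:sum} give
\begin{equation}\label{eq:F}
\var_F(u_h)\leq(1+P\eta)\var_F(u)+\int(\chi_i^++P\eta)\,\mu_{Q^-}+\int(\chi_i^-+P\eta)\,\mu_{Q^+}.
\end{equation}
Insert~\eqref{eq:Q} and~\eqref{eq:F} into~\eqref{eq:split}. Since $w_F\leq w_{Q^\pm}$ and $\int\mu_Q=\var_Q(u)$, inequality~\eqref{eq:unity} yields $E_w(u_h)\leq(1+P\eta)E_w(u)$, and $\eta=\sqrt{2/m}$. The lower bound is Lemma~\ref{lem:round}.
\end{proof}

\section{Polyhedral meshes}\label{sec:poly}

Now let the facets of the cells lie on $n$ hyperplanes with integer coefficients of at most $L$ bits, and let $|g|\leq2^L$. In this section $P$ is bounded by a polynomial in $n$. We write $X$ for a quantity whose \emph{logarithm} is bounded by a polynomial in $n$, $L$ and $1/\eps$. Neither bound depends on the weights or on $Y$. We will choose $\eta$ with $1/\eta\leq P/\eps$, and then choose $Y$.

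\subsection{Bricks and their charts}

We first find coordinates in which no hyperplane of the cylindrical decomposition is too steep. Write $x_{<k}=(x_1,\dots,x_{k-1})$.

\begin{lemma}\label{lem:coords}
One can compute in polynomial time linear coordinates $x_1,\dots,x_d$, boxes $B_k=\prod_{l\leq k}[-R_l,R_l]$, and sets $\mathcal A_k$ of at most $P$ affine functions of $x_{<k}$, all rational, with the following properties.
\begin{enumerate}
\item The change of coordinates has determinant $1$. It and its inverse have norm at most $P$, and all functions in $\mathcal A_k$ have slopes at most $P$.
\item $D$ lies in the interior of $B_d$, and each input hyperplane is the graph $x_d=\varphi(x_{<d})$ of some $\varphi\in\mathcal A_d$.
\item $\mathcal A_k$ contains the constants $\pm R_k$. On $B_{k-1}$, its other members lie strictly between them.
\item For $k\geq2$ and distinct $\varphi,\varphi'\in\mathcal A_k$, the set $\{\varphi=\varphi'\}$ misses $B_{k-1}$ or is the graph of a member of $\mathcal A_{k-1}$.
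\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H_d$ be the set of input hyperplanes. Given a set $\mathcal H_k$ of hyperplanes in $\R^k$, let $q=|\mathcal H_k|+1$. We claim that some $v\in\{1,\dots,q\}^k$ satisfies $|\langle a,v\rangle|\geq\lVert a\rVert_\infty/2$ for the normal $a$ of every member. Indeed, fix $a$, an index $i$ with $|a_i|=\lVert a\rVert_\infty$, and all entries of $v$ other than $v_i$. At most one value of $v_i$ fails. So each hyperplane excludes at most a fraction $1/q$ of the vectors, and we find $v$ by exhaustive search.

Replace the $k$-th basis vector by $v/v_k$. This is a shear with entries at most $q$. After it, every member of $\mathcal H_k$ is the graph of an affine function of $x_{<k}$ with slopes at most $2q$. Let $\mathcal A_k$ be the set of these functions, and let $\mathcal H_{k-1}$ consist of the nonempty sets $\{\varphi=\varphi'\}$ for distinct members. Then $|\mathcal H_{k-1}|\leq|\mathcal H_k|^2$. Later shears involve only $x_{<k}$, and multiply the slopes by at most $P$. Finally, choose $R_1,\dots,R_d$ large enough, in this order, and add $\pm R_k$ to $\mathcal A_k$.
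\end{proof}

Let $\varphi_{k,0}\leq\varphi_{k,1}\leq\cdots$ be the values of the members of $\mathcal A_k$, sorted at each point. A \emph{brick} is a set
\[
Q=\{x:\ \varphi_k^-(x_{<k})\leq x_k\leq\varphi_k^+(x_{<k})\text{ for all }k\},\qquad \varphi_k^-=\varphi_{k,j_k},\quad\varphi_k^+=\varphi_{k,j_k+1},
\]
indexed by $(j_1,\dots,j_d)$. By property~4 and induction on $k$, the members of $\mathcal A_k$ are strictly ordered over the interior of the set defined by the first $k-1$ conditions. Hence $\varphi_k^\pm$ are affine there. The bricks are thus at most $P$ full-dimensional convex polytopes that tile $B_d$. Each lies in one cell or outside $D$.

Put $s_k=\varphi_k^+-\varphi_k^-$. We map $[0,1]^d$ onto $Q$ by the map $\Phi$ defined recursively by
\begin{equation}\label{eq:phi}
x_k=(1-\lambda_k)\,\varphi_k^-(x_{<k})+\lambda_k\,\varphi_k^+(x_{<k}).
\end{equation}
It is a diffeomorphism between the interiors. As a function of $\lambda$, the width $s_k$ is nonnegative, depends only on $\lambda_{<k}$, and is affine in each variable. Therefore
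\begin{equation}\label{eq:bern}
s_k(\lambda)=\sum_{v\in\{0,1\}^{k-1}}s_k(v)\prod_{l<k}\lambda_l^{v_l}(1-\lambda_l)^{1-v_l},\qquad s_k(v)\geq0 .
\end{equation}
Let $\Psi(y)=\Phi(\lambda)$ with $\lambda_k=1/(1+e^{-y_k})$. Lengths, areas and gradients always refer to the original Euclidean metric.

\begin{lemma}\label{lem:regular}
For every brick, $\Psi$ is a $K$-regular chart onto its interior, with $K$ polynomial in $n$.
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:phi} gives $r_k\nabla y_k=\nu_k$, where
\[
r_k=s_k\lambda_k(1-\lambda_k),\qquad \nu_k=\nabla x_k-(1-\lambda_k)\nabla\varphi_k^--\lambda_k\nabla\varphi_k^+ .
\]
This is the factorization in Definition~\ref{def:chart}. The matrix $N$ is the transpose of the change of coordinates, times a unit triangular matrix whose entries are affine in $\lambda$ with coefficients at most $P$. This gives all the conditions on $N$. The derivatives of $\ln\lambda_l$ and $\ln(1-\lambda_l)$ with respect to $y_l$ lie in $[-1,1]$. Since the coefficients in~\eqref{eq:bern} are nonnegative, the partial derivatives of $\ln s_k$ also lie in $[-1,1]$. So $\ln r_k$ is $O(1)$-Lipschitz.
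\end{proof}

Let $a_i=\nu_i\prod_{k\neq i}s_k$. Then $|a_i|$ is the area element of $\Phi$ on the slices where $\lambda_i$ is constant, and
\begin{equation}\label{eq:ab}
b_i=a_i\prod_{k\neq i}\lambda_k(1-\lambda_k).
\end{equation}
Both $\Phi$ and $a_i$ are polynomials in $\lambda$ of bounded degree, with coefficients at most $X$.

Call a side $\lambda_i=0$ or $\lambda_i=1$ of the cube \emph{proper} if no $s_k$ vanishes identically on it. By~\eqref{eq:bern}, all $s_k$ are then positive on its relative interior. So $\Phi$ is injective there, and maps the side onto a facet of $Q$. On any other side some $s_k$ with $k>i$ vanishes, so $a_i=0$ and the image has zero area.

Suppose the index of $Q^+$ is obtained from that of $Q^-$ by increasing $j_i$ by one. By~\eqref{eq:phi}, the map of $Q^-$ on $\lambda_i=1$ equals the map of $Q^+$ on $\lambda_i=0$. Hence the bricks meet facet to facet, with matching parametrizations. No input hyperplane cuts a brick, so $g$ is constant on each facet. Consequently~\eqref{eq:split} and~\eqref{eq:jump} apply, with $t$ ranging over $\R$.

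\subsection{The refinement}

Cut each axis of $[0,1]^d$ at the points $1/(1+e^{-z})$, for $z\in h\Z\cap[-Y,Y]$. The first and last intervals have length at most $e^{-Y}$, and we call them \emph{short}. The image under $\Phi$ of one of the resulting boxes is a \emph{tile}. For a fixed value of $\lambda_k$, equation~\eqref{eq:phi} describes a hyperplane. So every tile is a convex polytope defined by $2d$ inequalities.

\begin{definition}
A tile is a \emph{core} tile if its box has no short interval. It is a \emph{collar} tile if its box has exactly one short interval and touches a proper side of the cube. Otherwise it is a \emph{scrap} tile.
\end{definition}

On the closed box of a core or collar tile all $s_k$ are positive. There $\Phi$ is a homeomorphism that takes faces to faces, so the tile is a combinatorial cube. We triangulate its faces in order of dimension, coning from the lowest corner of each face over the facets not containing that corner. The resulting simplices are spanned by the monotone edge paths, exactly as for a cube. We triangulate scrap tiles arbitrarily, without new vertices.

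Doing this in all the bricks inside $D$ defines the refinement $\T$. It has at most $P\,(Y/h)^d\leq XY^d$ simplices.

\subsection{Bounding the cost on the refinement}

One step of Theorem~\ref{thm:cube} fails for bricks. In skewed coordinates, $|\partial_iV||b_i|$ can be much larger than $\mu$. We recover the bound on the jumps by showing that, close to a facet, the tangential derivatives contribute almost nothing after averaging.

\begin{lemma}\label{lem:brick}
Let $u$ be admissible and smooth on each brick, with $|u|\leq M$ and $M\geq2^L$. Suppose that $u$ is constant on every brick of weight larger than $\bar w<\infty$. Then some admissible $u_h$, affine on each simplex of $\T$, satisfies
\[
E_w(u_h)\leq(1+P\eta)E_w(u)+XM\bar w\,Y^de^{-Y}.
\]
\end{lemma}

\begin{proof}
Let $u_h=u$ on bricks where $u$ is constant. The terms of~\eqref{eq:split} that involve only such bricks do not change, and all other terms have weight at most $\bar w$. On any other brick, define $u_h$ as follows.
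\begin{itemize}
\item On core tiles, use the interpolant of Lemma~\ref{lem:cell}.
\item On collar tiles, interpolate after giving each outer vertex the value of the node at the other end of its short edge.
\item On scrap tiles, let $u_h=0$.
\end{itemize}
Then $|u_h|\leq M$, and $u_h$ has no jumps between core or collar tiles of the same brick. We prove~\eqref{eq:Q} and~\eqref{eq:F} up to an error of $XMe^{-Y}$ per tile. The lemma then follows by the same summation as in Theorem~\ref{thm:cube}.

\emph{Scrap tiles.} The boundary of such a tile has area at most $Xe^{-Y}$. This is clear for the image of each side of its box that contains a short direction. The only other case is a box with one short interval, in direction $i$, touching a side that is not proper. Then $a_i$ vanishes on that side, so $|a_i|\leq Xe^{-Y}$ on the whole box. Hence the jump terms on the boundary of a scrap tile add up to at most $XMe^{-Y}$.

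\emph{Collar tiles.} Let $e_1,\dots,e_d$ be the edge vectors of the monotone path of a simplex, and let $\Delta_l$ be the increments of $u_h$ along them. By Cramer's rule, the integral of $|\nabla u_h|$ over the simplex is at most $\sum_l|\Delta_l|\prod_{k\neq l}|e_k|$. In the short direction $i$ we have $\Delta_i=0$ and $|e_i|\leq Xe^{-Y}$, so this sum is at most $XMe^{-Y}$. Together with Lemmas~\ref{lem:cell} and~\ref{lem:regular}, we obtain~\eqref{eq:Q} up to the stated error.

\emph{Facets.} It remains to treat the part of a facet $F$ covered by collar tiles. Both bricks induce the same triangulation on it, and $u_h^+-u_h^--g_F$ interpolates the values $j(z')$. Let $b(y')=\lim_{t\to\infty}b_i(t,y')$ in the chart of $Q^-$, so that $|b(y')|$ is the area element of $F$. The bounds of Definition~\ref{def:chart} on $N$, and on $r_k$ for $k\neq i$, persist in this limit. As in Lemma~\ref{lem:cell}, a simplex of $F$ with vertex $z'$ has area at most $(1+Ph)h^{d-1}|b(z')|/(d-1)!$. There are at most $d!$ such simplices, and the hat function of $z'$ has mean $1/d$ on each. So this part of $\var_F(u_h)$ is at most
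\begin{equation}\label{eq:hats}
(1+P\eta)\,h^{d-1}\sum_{z'}|b(z')|\,|j(z')| .
\end{equation}
We bound the three terms of~\eqref{eq:jump} separately. By~\eqref{eq:sum}, the first contributes at most $(1+P\eta)\var_F(u)$ to~\eqref{eq:hats}.

For the second, fix $z'$ and define
\[
W(t)=\int\kappa'(y'-z')V^-(t,y')\,dy',\qquad W_l(t)=\int\kappa'(y'-z')\,\partial_lV^-(t,y')\,dy' .
\]
The term equals $\int\omega W'\,dt$, and $W'=W_i$. We have $|W|\leq M$. For $l\neq i$, integration in $y_l$ gives $|W_l|\leq M/\eta$. Averaging the first inequality of~\eqref{eq:freeze} over $y'$ gives
\begin{equation}\label{eq:avg}
\Bigl|W'(t)\,b_i(t,z')+\sum_{l\neq i}W_l(t)\,b_l(t,z')\Bigr|\leq(1+P\eta)\int\kappa'(y'-z')\,\mu_{Q^-}(t,y')\,dy' .
\end{equation}
By~\eqref{eq:ab} and $1-\lambda_i\leq e^{-t}$, the vectors $b_l(t,z')$ for $l\neq i$, $\partial_tb_i(t,z')$ and $b_i(t,z')-b(z')$ all have norm at most $Xe^{-t}$. Also, $\omega(t)=0$ for $t\leq Y-1$.

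Multiply~\eqref{eq:avg} by $\omega$ and integrate in $t$. The sum over $l\neq i$ contributes at most $XMe^{-Y}$. Furthermore, integration by parts gives
\[
\Bigl|\int W'\,\omega\,\bigl(b_i(t,z')-b(z')\bigr)dt\Bigr|\leq M\int\Bigl|\partial_t\bigl[\omega\,\bigl(b_i(t,z')-b(z')\bigr)\bigr]\Bigr|\,dt\leq XMe^{-Y}.
\]
Therefore
\[
|b(z')|\,\Bigl|\int\omega W'\,dt\Bigr|\leq(1+P\eta)\iint\omega(t)\,\kappa'(y'-z')\,\mu_{Q^-}\,dy'\,dt+XMe^{-Y}.
\]
By~\eqref{eq:sum}, the second term contributes at most $\int(\chi_i^++P\eta)\mu_{Q^-}$ to~\eqref{eq:hats}, up to the stated error. The third term is symmetric. This proves~\eqref{eq:F} up to that error.
\end{proof}

\subsection{The ratio $\LS/\MS$ for arbitrary weights}

The error in Lemma~\ref{lem:brick} involves the weights and the size of $u$. The next lemma controls both.

\begin{lemma}\label{lem:weights}
If $\MS<\infty$, there is an admissible step function $u$ with $E_w(u)\leq(1+2\eps)\MS$ and $|u|\leq X$ that is constant on every brick of weight larger than $X\cdot\MS$.
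\end{lemma}

\begin{proof}
On a ball, the trace and Poincar\'e inequalities~\cite[Chapter~3]{AFP} bound the boundary integral of $|u-c|$, for a suitable constant $c$, by a constant times the variation of $u$ in the interior. A brick has rational vertices of polynomial bit size. So it has diameter at most $X$ and contains a ball of radius $1/X$, and the radial map to the unit ball is $X$-bi-Lipschitz. Hence there is an integer $2\leq\Lambda\leq X$ such that every step function $u$ has constants $c_Q$ with
\begin{equation}\label{eq:trace}
\int_{\partial Q}|u-c_Q|\leq\Lambda\var_Q(u).
\end{equation}
We take $c_Q$ to be an integer median of the boundary values. If $u$ is admissible, then $c_Q=0$ on frozen bricks. Enlarge $\Lambda$ so that it also bounds $1/\eps$, the numbers of bricks and facets, all $|g_F|$, and the areas of the facets and their reciprocals.

Let $\delta_F(c)=c_{Q^+}-c_{Q^-}-g_F$, which is an integer. By~\eqref{eq:trace}, we have $|\delta_F(c)|\leq\Lambda^2(\var_F(u)+\var_{Q^-}(u)+\var_{Q^+}(u))$, and thus
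\begin{equation}\label{eq:defect}
w_F\,|\delta_F(c)|\leq\Lambda^2E_w(u).
\end{equation}

We first estimate the optimum. Let $w^*\geq0$ be the least value for which some integer vector $c$, zero on frozen bricks, has $\delta_F(c)=0$ whenever $w_F>w^*$. By~\eqref{eq:defect}, $w^*\leq\Lambda^2\MS$. Take such a vector, and consider the graph on the bricks formed by the facets with $w_F>w^*$. In each component without a frozen brick, subtract an integer so that some entry is zero. Then $|c_Q|\leq\Lambda^2$ for all $Q$, and the step function with these values costs at most $3\Lambda^4w^*\leq\Lambda^6w^*$. If $w^*=0$, this function proves the lemma. Otherwise we scale the weights so that $w^*=1$, and obtain
\[
\Lambda^{-2}\leq\MS\leq\Lambda^6 .
\]

There are at most $P$ distinct weights. So there are powers $\alpha\leq1\leq\beta$ of $\Lambda$, with $1/\alpha,\beta\leq\Lambda^P\leq X$, such that no weight lies in $[\alpha\Lambda^{-20},\alpha)$ or in $(\beta,\beta\Lambda^{20}]$. Call a brick \emph{light} if its weight is below $\alpha$, and \emph{heavy} if it is above $\beta$. Take an admissible step function with $E_w(u)\leq(1+\eps)\MS\leq\Lambda^7$, and its constants $c_Q$. We modify it in three steps.

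\emph{Heavy bricks.} Replace $u$ by $c_Q$ on each heavy brick. On a facet between two heavy bricks, \eqref{eq:defect} gives $|\delta_F(c)|<1$, so the new cost there is zero. By~\eqref{eq:trace}, the cost of the other facets grows by at most $\beta\Lambda\sum_{Q\text{ heavy}}\var_Q(u)\leq\Lambda^{-12}$.

\emph{Light bricks.} On a facet between two bricks that are not light, \eqref{eq:defect} gives $|c_{Q^+}-c_{Q^-}|\leq\Lambda^{10}/\alpha$. Consider the adjacency graph of these bricks. In each component without a frozen brick, subtract an integer from $u$ and $c$ so that some $c_Q$ is zero. Then $|c_Q|\leq\Lambda^{11}/\alpha$ on all these bricks. Set $u=0$ on the light bricks. By~\eqref{eq:trace}, every facet now satisfies
\begin{equation}\label{eq:L1}
\int_F|u^\pm|\leq\Lambda^{12}/\alpha+\Lambda^8/\alpha\leq\Lambda^{13}/\alpha .
\end{equation}
The cost can have grown only on facets of light bricks. Their total cost is at most $\Lambda\cdot\alpha\Lambda^{-20}(\Lambda^{13}/\alpha+\Lambda^2)\leq\Lambda^{-5}$.

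\emph{Large values.} Truncate $u$ to $[-M,M]$, where $M=\beta\Lambda^{22}/\alpha\leq X$. This does not change heavy bricks or increase any $\var_Q$. On a facet, the integrand grows by at most $2|g_F|$, and only where $|u^+|$ or $|u^-|$ exceeds $M$. By~\eqref{eq:L1}, that set has area at most $2\Lambda^{-9}/\beta$. The affected facets have weight at most $\beta$, so the cost grows by at most $4\Lambda^{-7}\leq\Lambda^{-5}$.

The total increase is at most $3\Lambda^{-5}\leq\Lambda^{-3}\leq\eps\MS$. The final function is constant on all bricks of weight above $\beta$, and $\beta\leq\beta\Lambda^2\MS$.
\end{proof}

We can now choose the parameters and prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $d\geq2$. Consider a mesh in $\R^d$ whose facets lie on $n$ hyperplanes with integer coefficients of at most $L$ bits. In time $(nL/\eps)^{O(1)}$ one can compute a rational refinement $\T$, with $(nL/\eps)^{O(1)}$ simplices, such that
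\[
\MS\leq\LS(\T)\leq(1+\eps)\MS
\]
for all weights in $[0,\infty]$, all sets of frozen cells, and all $\Sigma_0$ with multiplicities at most $2^L$ in absolute value.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:round}. For the upper bound, assume $\MS<\infty$. If $\MS=0$, the proof of Lemma~\ref{lem:weights} gives a function of cost zero that is constant on each brick, and we are done.

Otherwise, apply Lemma~\ref{lem:weights}, then Observation~\ref{obs:smooth} with $\tau=\eps\MS$, and then Lemma~\ref{lem:brick} with $M\leq X$ and $\bar w=X\cdot\MS$. This gives
\[
\LS(\T)\leq\bigl((1+P\eta)(1+3\eps)+XY^de^{-Y}\bigr)\MS .
\]
Choose $h=\ln(1+1/k)$, with $k$ an integer polynomial in $n/\eps$, so that $P\eta\leq\eps$. Then choose a multiple $Y=O(\log(2X/\eps))$ of $h$ so that $XY^de^{-Y}\leq\eps$. Both choices depend only on $n$, $L$ and $\eps$, and $Y/h$ is polynomial in $nL/\eps$. Since $e^h=1+1/k$, the vertices of $\T$ are rational and have polynomial bit size. The ratio is at most $1+8\eps$, and we rescale $\eps$.
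\end{proof}

\subsection{Computing the surfaces}

We represent a surface $\Sigma_0+\partial\lfloor u+\theta\rfloor$ by $\T$, $u$ and $\theta$. In each simplex it consists of equally spaced parallel slices, which we do not list one by one.

\begin{corollary}\label{cor:fptas}
Fix $d\geq2$, and consider instances with rational cells and with rational or infinite weights. There is a deterministic algorithm, polynomial in the bit size of the instance and in $1/\eps$, that reports that $\MS=\infty$ or returns a competitor of cost at most $(1+\eps)\MS$ in the above representation. For the minimum cut problem, it returns an explicit polyhedral cut.
\end{corollary}

\begin{proof}
Compute $\T$, and triangulate the interfaces between its simplices and their facets on $\partial D$. Then $E_w$ is a sum of polynomially many terms. Each term is a weight, times a volume or an area, times a norm of an affine function of the unknown coefficients of $u$. Only two norms on $\R^d$ occur. One is Euclidean. The other is the mean absolute value of the affine function with given values at the vertices of a $(d-1)$-simplex.

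Replace both by rational polyhedral norms with $\eps^{-O(1)}$ facets, and round the areas, losing a factor $1+O(\eps)$. Terms of infinite weight become linear equations. The resulting linear program has polynomial size, and by Theorem~\ref{thm:main} it is feasible exactly when $\MS<\infty$. An optimal solution satisfies $E_w(u)\leq(1+O(\eps))\MS$.

It remains to choose $\theta$. Split each interface according to the sign of $u^+-u^--g$. Cut $(0,1)$ at the values of $\theta$ for which $u+\theta$ is an integer at a vertex of a simplex or, on either side, at a vertex of a piece of an interface. On each of the resulting intervals, $E_w(\lfloor u+\theta\rfloor)$ is a polynomial in $\theta$ of degree less than $d$.

By compactness, there is a finite set of rationals in $(0,1)$, depending only on $d$, on which the minimum of any such polynomial is at most its mean over $(0,1)$. Place a scaled copy of this set in each interval. By Lemma~\ref{lem:round}, one of these candidates costs at most $E_w(u)$. The cost of a candidate in one piece is obtained by summing polynomials over ranges of consecutive integers, and multiplying by the square root of a rational. So it can be evaluated with relative error $\eps$ in polynomial time. We return the best candidate and rescale $\eps$.

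For a cut we return $\{1_S+u+\theta\geq1\}$. As noted in Section~\ref{sec:intro}, this does not increase the cost. The set meets each simplex in one convex piece.
\end{proof}

\begin{corollary}\label{cor:polygon}
Given a closed polygon in $\R^3$ with rational vertices, the infimum of the areas of the oriented surfaces that span it can be approximated within a factor $1+\eps$, in time polynomial in its bit size and in $1/\eps$. The same holds for weighted area when the polygon lies in a weighted mesh as in Corollary~\ref{cor:fptas}.
\end{corollary}

\begin{proof}
In the unweighted case, take a box containing the polygon as the only cell. Nearest-point projection to the box is piecewise affine and does not increase area, so the infimum is unchanged. In both cases, let $\Sigma_0$ be the fan of triangles from one vertex of the polygon. Cut the cells by the plane of each nondegenerate triangle, and by three other planes through its edges. Now $\Sigma_0$ is made of facets, and Corollary~\ref{cor:fptas} applies.
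\end{proof}

\section{Conclusions}

We have shown that a discretization chosen before the weights can approximate hypersurfaces within $1+\eps$. In fixed dimension, its size is linear in the number of cells for cubical meshes, and polynomial in the bit size for all rational meshes of convex cells. The surfaces are oriented and their topology is free. Our results do not cover prescribed genus, non-orientable films or higher codimension.

Three questions remain. The first is whether the number of simplices can be bounded in terms of $n$ and $\eps$ alone. The second is whether some refinement of polynomial size contains a nearly optimal surface among its facets, for all weights. A network flow computation could then replace the linear program. The third is to find the best exponent of $1/\eps$ for cubical meshes in $\R^3$, which is the case most relevant in practice.

\end{document}
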